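\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\ii}{\mathrm{i}}

\title{\Large\bf A Short Proof of Strict Optimality for Frequency and
Distribution Estimation Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
This paper gives a short proof of Pan's theorem on the optimal precision of
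frequency and distribution estimation under local differential privacy (LDP).
Privacy confines the posterior of a uniformly random input to a ball. One
application of the Cauchy--Schwarz inequality turns the radius of that ball
into the minimum $\LL_2$ loss of unbiased estimation, for both problems and
every dataset size. No Fisher matrix, symmetrization, or reduction to extremal
mechanisms is needed.

We also prove the asymptotic $\LL_1$ statement directly. A contour shift in the
characteristic function of the error replaces the H\'ajek--Le Cam theorem. The
same calculation covers frequencies and distributions, and it allows biased
estimators and mechanisms that vary with the dataset size.

\section{Introduction}
Suppose that $n$ clients each hold a value from a dictionary of size $d$ and
report it through an $\epsilon$-LDP mechanism \cite{LDP}. A server may want the
frequencies of the values in this dataset, or the distribution from which the
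dataset was drawn. Pan \cite{pan} determined the best worst-case precision for
both tasks, in squared error ($\LL_2$) and, asymptotically, in absolute error
($\LL_1$). We reprove that result in the following form.

\begin{proposition}\label{prop:main}
Let $d\ge2$, $\epsilon>0$, $\lambda=e^\epsilon$, and
\[
R_k=\frac{(\lambda-1)^2\,k(d-k)}{(d-1)\,[k(\lambda-1)+d]^2},
\qquad R=\max_{k\in\{1,\dots,d-1\}}R_k .
\]
\begin{enumerate}
\item[(a)] For every $n\ge1$, the minimum $\LL_2$ losses over all
$\epsilon$-LDP mechanisms and all unbiased frequency estimators $\hat f$, or
unbiased distribution estimators $\hat\theta$, are
\[
\min_{\hat f}\LL_2(\hat f,n)=\frac{1-1/d}{n}\Big(\frac1R-1\Big),\qquad
\min_{\hat\theta}\LL_2(\hat\theta,n)=\frac{1-1/d}{nR}.
\]
Both are attained by every optimal symmetric configuration
(Definition~\ref{def:osc}) whose support size $k$ has $R_k=R$.
\item[(b)] In either problem, let $\LL_2^*(n)$ be the minimum in (a). As
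$n\to\infty$ with $d$ and $\epsilon$ fixed,
\[
\inf\LL_1=(1+o(1))\sqrt{\frac{2d}{\pi}\,\LL_2^*(n)} .
\]
The infimum is over all $\epsilon$-LDP mechanisms and over either the unbiased
estimators or all estimators. The configurations in (a) attain it
asymptotically.
\end{enumerate}
\end{proposition}

This contains Proposition~1, Theorem~3.8, and Corollaries~3.1 and~3.3 of
\cite{pan}; the closed forms given there are recovered in
Corollary~\ref{cor:closed}. Three points about the statement should be noted.
Unbiasedness is a standing assumption of \cite{pan}. The closed form for
$d\ge e^\epsilon+1$ is attained only when $d/(e^\epsilon+1)$ is an integer,
which \cite{pan} assumes, whereas (a) is exact for all parameters. Finally, the
constant in (b) is that of Corollary~2.1 of \cite{pan}. Its Proposition~1 omits
the factor $d$, and its Theorem~3.8 and Corollary~3.3 print $\pi$ for
$\sqrt\pi$.

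The proof of (a) computes one covariance in two ways. Draw the inputs uniformly
at random. By unbiasedness, the covariance of the estimate with the true
frequency vector is the variance of that vector. Since the estimate depends
only on the responses, this is also its covariance with the posterior mean of
the frequency vector. Privacy makes the posterior mean vary little, so the
estimate must vary a lot. Sections~\ref{sec:lower} and~\ref{sec:attain} give
the argument and show that it is tight. Section~\ref{sec:l1} proves (b). The
communication bounds and sketching algorithms of \cite{pan} are separate
results and are not treated here.

\subsection{Previous Work}
Subset Selection is due to Wang et al.\ \cite{wang2016} and Ye and Barg
\cite{ye2018}. Extremal mechanisms were introduced by Kairouz, Oh, and
Viswanath \cite{kov}, and the symmetric framework with its linear estimator by
Wang, Blocki, Li, and Jha \cite{wang2017}.

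For distribution estimation, Ye and Barg \cite{ye2019} found the asymptotic
$\LL_1$ and $\LL_2$ constants for fixed mechanisms, using a reduction to
extremal mechanisms and local asymptotic normality. Chai and Nayak \cite{chai}
solved the $\LL_2$ problem for linear unbiased estimators. Park, Nam, and Lee
\cite[Theorem~3.9]{park} proved the distribution half of (a) before \cite{pan},
by deducing it from the theorem of Ye and Barg. Pan's proof, which includes
frequencies, combines the extremal reduction, a constrained matrix
Cram\'er--Rao bound, random permutations, an optimal reconstruction matrix, and
an eigenvalue analysis. For $\LL_1$ it invokes the H\'ajek--Le Cam theorem for
distributions and states the frequency case by analogy. For means on the
sphere, Asi, Feldman, and Talwar \cite{asi} obtain a similar exact result by
reducing to one client and symmetrizing.

The closest work to our proof of (a) is that of Shvets \cite{shvets}, which
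mainly concerns R\'enyi constraints. It describes a mechanism by its posteriors
under the uniform prior and obtains the unbiased distribution risk from a score
identity and a bound on the trace of the Fisher information. Its Appendix~C
carries out the trace calculation for pure LDP. Our centered posterior is a
multiple of that score, so Theorem~\ref{thm:lower} is in substance a scalar
Cram\'er--Rao argument, and for the distribution half of (a) alone the gain is
modest. Conditioning in place of differentiating lets the same line settle
frequency estimation for arbitrary unbiased estimators. The vertex computation
in Lemma~\ref{lem:ball} is that of \cite[Lemma~4.2]{ye2019}; see also
\cite[Appendix~C]{shvets}.

For (b), the use of a complex parameter is borrowed from Bickel's proof of
H\'ajek's convolution theorem \cite[Section~2.3]{bkrw}. We make the shift at
finite $n$, which avoids local asymptotic normality and applies equally to the
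frequency vector. We know of no earlier complete proof of the frequency half
of~(b).

\section{Background}

\subsection{Local Differential Privacy}
A mechanism is a matrix $P$, where $P_{o,x}$ is the probability of response $o$
on input $x\in[d]$. As in \cite{pan}, there are finitely many responses, and we
discard those that never occur. The mechanism is $\epsilon$-LDP if
$P_{o,x}\le\lambda P_{o,x'}$ for all $o,x,x'$. It is applied independently to
the inputs $X_1,\dots,X_n$ and produces $\mathbf O=(O_1,\dots,O_n)$.

We write $\ee_x$ for the standard basis vectors, $\one$ for the all-ones
vector, $\one_S$ for the indicator vector of $S\subseteq[d]$, and $\|\cdot\|$
for the Euclidean norm. Put
\[
\uu=\frac{\one}{d},\qquad \sigma^2=\frac1d\Big(1-\frac1d\Big),
\qquad\text{so that}\qquad \|\ee_x-\uu\|^2=d\sigma^2=1-\frac1d .
\]

\subsection{Frequency and Distribution Estimation}
In frequency estimation the dataset is fixed, and the target is
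$\mathbf r=\ff=\frac1n\sum_j\ee_{X_j}$. In distribution estimation the $X_j$
are i.i.d.\ with law $\bth$, and the target is $\mathbf r=\bth$. An estimator
$\hat r$ is any function of $\mathbf O$ with values in $\mathbb R^d$. Its losses
are
\[
\LL_1(\hat r,n)=\max\,\E\sum_x|\hat r_x-r_x|,\qquad
\LL_2(\hat r,n)=\max\,\E\|\hat r-\mathbf r\|^2,
\]
where the maximum is over datasets or over $\bth$, respectively. It is unbiased
if $\E\hat r=\mathbf r$ for every dataset or every $\bth$, respectively.

\begin{lemma}\label{lem:unbiased}
If $\hat r$ is unbiased in either problem and the inputs are i.i.d.\ uniform,
then $\E[\hat r\mid\ff]=\ff$.
\end{lemma}
\begin{proof}
For frequencies this follows from the definition. For distributions it is the
classical completeness of the multinomial family. Given $\ff$, all orderings of
the dataset are equally likely, so $m(\ff)=\E[\hat r\mid\ff]-\ff$ does not
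depend on $\bth$. Unbiasedness says that
$\sum_{\ff}\binom{n}{n\ff}m(\ff)\prod_x\theta_x^{nf_x}=0$ on the simplex. This
polynomial is homogeneous, so it vanishes on the positive orthant, and all its
coefficients are zero.
\end{proof}

\subsection{Extremal and Symmetric Configuration}
A response $o$ is \emph{extremal} with support $S(o)\subseteq[d]$ if its row
$(P_{o,x})_x$ is proportional to $\one+(\lambda-1)\one_{S(o)}$. The following
terminology is from \cite{pan}.

\begin{definition}\label{def:osc}
An \emph{optimal symmetric configuration} (OSC) with support size
$k\in\{1,\dots,d-1\}$ consists of a mechanism and an estimator. Every response
is extremal with $|S(o)|=k$. The probability $\Pr(y\in S(O)\mid X=x)$ equals a
constant $p^*$ for $y=x$ and a constant $q^*$ for $y\ne x$. The estimator is
\[
\hat r=\frac1n\sum_{j=1}^nZ(O_j),\qquad
Z(o)=\frac{\one_{S(o)}-q^*\one}{p^*-q^*}.
\]
\end{definition}

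An OSC is $\epsilon$-LDP, and one exists for every $k$. An example is Subset
Selection, which outputs a $k$-subset with probability proportional to
$\lambda$ if it contains the input and to $1$ otherwise.

\subsection{Posterior of a Response}
Let $X$ be uniform on $[d]$, with response $O$. The posterior of $X$ is
\[
\ww(o)=\E[\ee_X\mid O=o],\qquad\text{that is,}\qquad
w_x(o)=\frac{P_{o,x}}{\sum_yP_{o,y}} .
\]
The random vector $\ww=\ww(O)$ has mean $\uu$.

\begin{lemma}\label{lem:ball}
Every response of an $\epsilon$-LDP mechanism satisfies
$\|\ww(o)-\uu\|^2\le d\sigma^2R$. An extremal response with support $S$ of size
$k$ satisfies
\begin{equation}\label{eq:vertex}
\ww(o)-\uu=\frac{\lambda-1}{k(\lambda-1)+d}\,(\one_S-k\uu),\qquad
\|\ww(o)-\uu\|^2=d\sigma^2R_k .
\end{equation}
\end{lemma}
\begin{proof}
Normalizing $\one+(\lambda-1)\one_S$ and using $\|\one_S-k\uu\|^2=k(d-k)/d$
gives \eqref{eq:vertex}, where $R_0=R_d=0$. In general, the row of $o$ is
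proportional to some $\mathbf y$ in the cube $[1,\lambda]^d$, and the claim is
\[
\big\|\mathbf y-\langle\one,\mathbf y\rangle\uu\big\|
-\sqrt{d\sigma^2R}\;\langle\one,\mathbf y\rangle\le0 .
\]
The left side is convex in $\mathbf y$, and by \eqref{eq:vertex} it is
nonpositive at every vertex of the cube.
\end{proof}

\section{Strict Optimality in $\LL_2$ Precision}

\subsection{Strict Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\epsilon$-LDP mechanism, unbiased estimators satisfy
\[
\LL_2(\hat\theta,n)\ge\frac{d\sigma^2}{nR},\qquad
\LL_2(\hat f,n)\ge\frac{d\sigma^2}{n}\Big(\frac1R-1\Big).
\]
\end{theorem}
\begin{proof}
Let the inputs be i.i.d.\ uniform. Then
$\bar\ww=\E[\ff\mid\mathbf O]=\frac1n\sum_j\ww(O_j)$ is an average of
independent vectors with mean $\uu$, so Lemma~\ref{lem:ball} gives
$\E\|\bar\ww-\uu\|^2\le d\sigma^2R/n$. Conditioning once on $\ff$
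(Lemma~\ref{lem:unbiased}) and once on $\mathbf O$, we obtain
\[
\frac{d\sigma^2}{n}=\E\|\ff-\uu\|^2
=\E\langle\hat r-\uu,\ff-\uu\rangle
=\E\langle\hat r-\uu,\bar\ww-\uu\rangle
\le\sqrt{\E\|\hat r-\uu\|^2}\,\sqrt{\frac{d\sigma^2R}{n}} .
\]
Hence $\E\|\hat r-\uu\|^2\ge d\sigma^2/(nR)$. For a distribution estimator, the
left side is the error at $\bth=\uu$. For a frequency estimator, the error
averaged over datasets is
$\E\|\hat r-\ff\|^2=\E\|\hat r-\uu\|^2-d\sigma^2/n$, by the first two
equalities above.
\end{proof}

\subsection{Optimal Estimator}\label{sec:attain}

\begin{theorem}\label{thm:attain}
An OSC with support size $k$ is unbiased in both problems, and
\[
\LL_2(\hat\theta,n)=\frac{d\sigma^2}{nR_k},\qquad
\LL_2(\hat f,n)=\frac{d\sigma^2}{n}\Big(\frac1{R_k}-1\Big).
\]
\end{theorem}
\begin{proof}
We have $\E[\one_S\mid X=x]=q^*\one+(p^*-q^*)\ee_x$. Summing coordinates shows
that $k\uu=q^*\one+(p^*-q^*)\uu$. By \eqref{eq:vertex}, therefore,
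\[
\E[\ww-\uu\mid X=x]=\gamma(\ee_x-\uu),\qquad
\gamma=\frac{(\lambda-1)(p^*-q^*)}{k(\lambda-1)+d}.
\]
For uniform $X$, conditioning once on $X$ and once on $O$ gives
\[
\gamma\,d\sigma^2=\E\langle\ww-\uu,\ee_X-\uu\rangle=\E\|\ww-\uu\|^2
=d\sigma^2R_k .
\]
Thus $\gamma=R_k>0$ and $Z=\uu+(\ww-\uu)/R_k$. It follows that
$\E[Z\mid X=x]=\ee_x$, and that $\|Z-\uu\|^2=d\sigma^2/R_k$ for every response.
Consequently, when $X$ has law $\bth$,
\[
\E\|Z-\bth\|^2=\frac{d\sigma^2}{R_k}-\|\bth-\uu\|^2 .
\]
This is largest at $\bth=\uu$, and it equals $d\sigma^2(1/R_k-1)$ for every
fixed input, that is, for $\bth=\ee_x$. Averaging $n$ independent terms gives
both formulas.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:attain} prove
Proposition~\ref{prop:main}(a).

\subsection{Optimal Support Size}

\begin{corollary}\label{cor:closed}
If $d\ge e^\epsilon+1$, an optimal support size is the floor or the ceiling of
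$d/(e^\epsilon+1)$, and
\[
\min_{\hat f}\LL_2(\hat f,n)\ge
\frac{(d-1)[4de^\epsilon-(e^\epsilon+1)^2]}{nd(e^\epsilon-1)^2},
\]
with equality exactly when $d/(e^\epsilon+1)$ is an integer. If
$d\le e^\epsilon+1$, then $k=1$ is optimal and
\[
\min_{\hat f}\LL_2(\hat f,n)=\frac{(d-1)(d+2e^\epsilon-2)}{n(e^\epsilon-1)^2}.
\]
\end{corollary}
\begin{proof}
With $y=k/(d-k)$, we have
$1/R_k=(d-1)(\lambda^2y+2\lambda+1/y)/(\lambda-1)^2$. This decreases strictly
until $y=1/\lambda$, that is, $k=d/(\lambda+1)$, and increases strictly
afterwards. Its value at that point is $4\lambda(d-1)/(\lambda-1)^2$, and
$1/R_1=(\lambda+d-1)^2/(\lambda-1)^2$. Substitute these values into
Proposition~\ref{prop:main}(a).
\end{proof}

\section{Asymptotic Optimality in $\LL_1$ Precision}\label{sec:l1}
Set $c=1$ for frequency estimation and $c=0$ for distribution estimation. Then
$n\LL_2^*(n)=d\sigma^2(1/R-c)$, and Proposition~\ref{prop:main}(b) says that
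\[
\sqrt n\,\inf\LL_1\longrightarrow
C:=d\sigma\sqrt{\frac2\pi\Big(\frac1R-c\Big)} .
\]
For a given mechanism, define $\rho_x=\operatorname{Var}(w_x)/\sigma^2$. Since
$w_x$ is a conditional expectation of an indicator with variance $\sigma^2$, we
have $\rho_x\in[0,1]$. We use the convention $1/0=\infty$.

Let $\mathcal B_n$ be the ball of radius $n^{-1/4}$ about $\uu$ in the
hyperplane $\sum_x\theta_x=1$. It lies in the simplex for large $n$.

\begin{lemma}\label{lem:fourier}
Fix $x\in[d]$. Consider any sequence of mechanisms and estimators along which
$n\to\infty$ and $\rho_x\to\rho$. Draw $\bth$ uniformly from $\mathcal B_n$ and
then draw the inputs i.i.d.\ from $\bth$. Then
\[
\liminf\sqrt n\,\E|\hat r_x-r_x|\ge\sigma\sqrt{\frac2\pi\Big(\frac1\rho-c\Big)} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:fourier}. The characteristic function of the
error is an entire function of $\bth$. An imaginary shift of order $n^{-1/2}$
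hardly changes its average over $\mathcal B_n$. After the shift, the triangle
inequality eliminates the estimator and leaves a Gaussian bound.

\begin{lemma}\label{lem:average}
Every $\epsilon$-LDP mechanism satisfies
$\sum_x\sqrt{1/\rho_x-c}\ge d\sqrt{1/R-c}$.
\end{lemma}

The proof is in Appendix~\ref{app:average}. It is Jensen's inequality, except
when $c=1$ and $R>1/2$. That case needs an additional step because
$\sqrt{1/\rho-1}$ is concave near $\rho=1$.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
For the lower bound, choose any $\epsilon$-LDP mechanism and any estimator for
each $n$. Pass to a subsequence that realizes $\liminf\sqrt n\,\LL_1$ and along
which every $\rho_x$ converges. The worst-case loss is at least the average
loss under the prior of Lemma~\ref{lem:fourier}, which is the same for all $x$.
Sum that lemma over $x$. The inequality of Lemma~\ref{lem:average} passes to the
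limits of the $\rho_x$ by continuity, so $\liminf\sqrt n\,\LL_1\ge C$.

For the upper bound, take an OSC with $R_k=R$ and a worst-case dataset or
distribution for each $n$. Each $\sqrt n(\hat r_x-r_x)$ is $n^{-1/2}$ times a
sum of $n$ independent, centered, uniformly bounded variables. Pass to a
subsequence that realizes $\limsup\sqrt n\,\LL_1$ and along which the variances
converge to limits $V_x$. Theorem~\ref{thm:attain} gives
$\sum_xV_x\le d\sigma^2(1/R-c)$. The Lindeberg central limit theorem applies,
and the first absolute moments converge because the second moments are bounded.
Hence
\[
\sqrt n\,\LL_1\longrightarrow\sum_x\sqrt{\frac{2V_x}\pi}
\le\sqrt{\frac{2d}\pi\sum_xV_x}\le C .\qedhere
\]
\end{proof}

\section{Conclusion}
The optimal precision of frequency and distribution estimation under LDP is
determined by one quantity: how far a single response can move the uniform
prior. The Cauchy--Schwarz inequality converts this distance into the exact
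$\LL_2$ bound, and a rescaled posterior attains the bound. The variances of the
same posterior determine the asymptotic $\LL_1$ bound, with or without
unbiasedness.

\appendix

\section{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}
Let $W=\sqrt n(r_x-\hat r_x)$. Fix $s>0$ and put $\xi=s/\sqrt n$. Since
$r_x=(1-c)\theta_x+cf_x$ and the clients are independent given $\bth$,
\[
G(\bth):=\E[e^{\ii sW}\mid\bth]
=\sum_{o_1,\dots,o_n}e^{-\ii s\sqrt n\,\hat r_x(o_1,\dots,o_n)}
\prod_{j=1}^n\big(P\zz(\bth)\big)_{o_j},
\]
where
$z_y(\bth)=\theta_y\exp\big(\ii\xi[(1-c)\theta_x+c\,\delta_{xy}]\big)$ and
$\delta_{xy}$ is the Kronecker delta. This formula extends $G$ to an entire
function on $\mathbb C^d$. Whatever the estimator is,
\begin{equation}\label{eq:triangle}
|G(\bth)|\le\|P\zz(\bth)\|_1^{\,n}\qquad(\bth\in\mathbb C^d).
\end{equation}

\paragraph{Size at a shifted point.}
Let $\vv=(\ee_x-\uu)/d$, so that $v_x=\sigma^2$ and $\sum_yv_y=0$. Take
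$\bth\in\mathcal B_n$ and a real number $\tau$. All error terms below are
uniform in $\bth$, in the response, and in $\tau$ on bounded sets. With
$\eta_y=\delta_{xy}-\theta_x$, define real vectors $\mathbf a$ and $\mathbf b$
by
\[
a_y+\ii b_y=e^{-\ii\xi\theta_x}z_y(\bth+\ii\tau\xi\vv)
=e^{-(1-c)\tau\xi^2\sigma^2}\,(\theta_y+\ii\tau\xi v_y)\,e^{\ii c\xi\eta_y}.
\]
We have $\theta_y\eta_y=v_y+o(1)$, $\sum_y\theta_y\eta_y^2=\sigma^2+o(1)$, and
$\sum_yv_y\eta_y=\sigma^2$. Expanding in $\xi$ and using $c^2=c$ gives
\[
\mathbf a=\uu+o(1),\qquad
\sum_ya_y=1-\xi^2\sigma^2\Big(\tau+\frac c2\Big)+o(\xi^2),\qquad
\mathbf b=\xi(\tau+c)\vv+o(\xi).
\]
Let $\mu=P\uu$ be the law of the response to a uniform input. Row $o$ of $P$ is
$d\mu_o\ww(o)$, and $\ww(o)$ is a probability vector. Therefore
\[
(P\mathbf a)_o=\mu_o\,(1+o(1)),\qquad
(P\mathbf b)_o=\mu_o\,\xi\Big[(\tau+c)\Big(w_x(o)-\frac1d\Big)+o(1)\Big].
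\]
Apply $|\alpha+\ii\beta|\le\alpha+\beta^2/(2\alpha)$, valid for $\alpha>0$, to
each response and sum. The real parts sum to $\sum_ya_y$, and
$\sum_o\mu_o(w_x(o)-1/d)^2=\sigma^2\rho_x\to\sigma^2\rho$. Thus
\[
\|P\zz(\bth+\ii\tau\xi\vv)\|_1\le1-\frac{\xi^2}2V(\tau)+o(\xi^2),\qquad
V(\tau)=\sigma^2\big[2\tau+c-(\tau+c)^2\rho\big].
\]
By \eqref{eq:triangle} and $n\xi^2=s^2$,
\begin{equation}\label{eq:shifted}
|G(\bth+\ii\tau\xi\vv)|\le e^{-s^2V(\tau)/2+o(1)} .
\end{equation}

\paragraph{Shifting the average.}
Fix $\tau$ and split $\mathcal B_n$ into chords
$\{\bth_0+t\vv:t_0\le t\le t_1\}$. On each chord, apply Cauchy's theorem to
$t\mapsto G(\bth_0+t\vv)$ on the rectangle with base $[t_0,t_1]$ and signed
height $\tau\xi$. By \eqref{eq:shifted}, used for all values between $0$ and
$\tau$, we have $G=O(1)$ on the two vertical sides, so these contribute
$O(\xi)$. The chords are indexed by a $(d-2)$-dimensional ball of radius
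$n^{-1/4}$, while $\mathcal B_n$ is a $(d-1)$-dimensional ball of the same
radius. The averages of $G(\bth)$ and $G(\bth+\ii\tau\xi\vv)$ over
$\mathcal B_n$ therefore differ by $O(\xi n^{1/4})=o(1)$.

The first average is $\E e^{\ii sW}$, and the second is bounded by
\eqref{eq:shifted}. Choose $\tau=1/\rho-c$, or let $\tau\to\infty$ after taking
the limit in $n$ if $\rho=0$. This yields
\[
\limsup|\E e^{\ii sW}|\le e^{-s^2V/2},\qquad
V=\sigma^2\Big(\frac1\rho-c\Big)\in[0,\infty].
\]

\paragraph{Absolute error.}
Since $|W|=\frac2\pi\int_0^\infty(1-\cos sW)\,s^{-2}\,ds$, Tonelli's theorem
and Fatou's lemma give
\[
\liminf\E|W|\ge\frac2\pi\int_0^\infty\frac{1-e^{-s^2V/2}}{s^2}\,ds
=\sqrt{\frac{2V}\pi},
\]
which is the claim.\qed

\section{Proof of Lemma~\ref{lem:average}}\label{app:average}
We may assume that every $\rho_x$ is positive. By Lemma~\ref{lem:ball}, their
mean $\bar\rho=\E\|\ww-\uu\|^2/(d\sigma^2)$ is at most $R$.

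\paragraph{Case $c=0$.}
Apply Jensen's inequality to the convex decreasing function $\rho^{-1/2}$.

\paragraph{Case $c=1$ and $R\le1/2$.}
The function $g(\rho)=\sqrt{1/\rho-1}$ has derivative
$-\frac12[\rho^3(1-\rho)]^{-1/2}$, so it is convex on $(0,1/2]$. Its tangent at
$1/2$ is $2(1-\rho)$, which lies below $g$ because $\rho(1-\rho)\le1/4$.
Replacing $g$ by this tangent on $[1/2,1]$ gives a convex decreasing minorant
that agrees with $g$ at $R$. Apply Jensen's inequality to the minorant.

\paragraph{Case $c=1$ and $R>1/2$.}
It suffices to prove that
\begin{equation}\label{eq:linear}
1-\rho_x\ge\Big(\frac1R-1\Big)\bar\rho\qquad\text{for every }x .
\end{equation}
Indeed, \eqref{eq:linear} gives $g(\rho_x)\ge g(R)\sqrt{\bar\rho/\rho_x}$, and
$\sum_x\sqrt{\bar\rho/\rho_x}\ge d$ by Jensen's inequality.

Since $R_k<1/k$, we have $R=R_1$. Put $q=1/(\lambda+d-1)$, $p=\lambda q$, and
$h=p-q=1-dq$. Then $R=h^2$, so $h>h^2>1/2$, and
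\begin{equation}\label{eq:pq}
\frac{p+q}d-pq-\frac1{d^2}=\Big(p-\frac1d\Big)\Big(\frac1d-q\Big)=\sigma^2R .
\end{equation}
For each response, let $t=\max_yw_y/p$. Privacy gives $tq\le w_y\le tp$ for all
$y$, and hence $1=\sum_yw_y\ge tp+(d-1)tq=t$. Expand the inequalities
$(w_x-tq)(p-w_x)\ge0$ and $\sum_y(w_y-tq)(tp-w_y)\ge0$. Using $t\le1$ in the
first and $t^2\ge2t-1$ in the second, we find
\[
w_x^2\le(p+q)w_x-tpq,\qquad \|\ww\|^2\le t(p+q)-d(2t-1)pq .
\]
Take expectations, use \eqref{eq:pq}, and set $D=pq(1-\E t)/\sigma^2\ge0$. The
result is
\[
\rho_x\le R+D,\qquad \bar\rho\le R-\kappa D,\qquad
\kappa=\frac{p+q}{dpq}-2 .
\]
Because $h^2+h\ge1$,
\[
\kappa\ge\frac1{dq}-2=\frac{2h-1}{1-h}\ge\frac{h^2}{1-h^2}=\frac R{1-R}.
\]
Therefore $(1/R-1)\bar\rho\le1-R-D\le1-\rho_x$, which is
\eqref{eq:linear}.\qed

\end{document}
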